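# The exact limit of mixed $H_2$ damping of selected modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all modes of a vibrational system are excited and observed, its $p$-mixed $H_2$ norm is minimized by modal damping. We ask how small the norm can be made when only selected modes count, so that the others may serve as absorbers. We find the best possible lower bound in terms of the selected frequencies and the fundamental frequency, as an explicit integral. For selected frequencies above the fundamental one, the bound lies strictly below the modal value and no finite system attains it. The limiting optimal damping has a continuous band of damping coefficients with explicit endpoints. For one selected mode we also determine the exact exponential rate at which systems with $n$ modes can approach the bound.

## 1 Introduction

The subject of this paper is the linear vibrational system
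$$M\ddot q+D\dot q+Kq=B_2u .$$
The mass and stiffness matrices $M$ and $K$ are real, symmetric and positive definite of order $n$. The damping matrix $D$, which is to be chosen, is real, symmetric and positive semidefinite. We work in modal coordinates, so $M=I$ and $K=\Omega^2$ with $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$. The frequencies are not ordered. The first $r$ modes are the *dangerous* ones, and we call the others *auxiliary*. Put
$$A=\begin{bmatrix}0&\Omega\\-\Omega&-D\end{bmatrix},\qquad Z_1=\operatorname{diag}(I_r,0_{n-r}),\qquad Z=\operatorname{diag}(Z_1,Z_1),$$
and let $\mathcal D_s$ be the set of all $D\ge0$ for which $A$ is stable.

Nakić, Tomljanović and Truhar [12] showed that minimizing the $H_2$ norm over $\mathcal D_s$ is ill posed. As a remedy they introduced the $p$-mixed $H_2$ norm, $0<p<1$. In the setting they single out as typical, its square is
$$J(D)=\operatorname{Tr}(ZX),\qquad AX+XA^T=-\begin{bmatrix}pZ_1&0\\0&Z_1\end{bmatrix}.\tag{1}$$
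Among modal, that is diagonal, damping matrices the least value of $J$ is
$$J_{\rm mod}=\sqrt{2p(1+p)}\,\sum_{j\le r}\omega_j^{-1}.$$
For $r=n$ this is the global minimum [12, Theorem 4.2].

The closest earlier results also have modal minimizers. Cox, Nakić, Rittmann and Veselić [6] treated the average total energy. Nakić [11] allowed weights on the initial data, while still measuring the energy of all modes. Recent work on Lyapunov criteria, such as [14, 15], concentrates on computing damper positions and viscosities. For a different criterion, the spectral abscissa, non-modal damping is known to help [2, 7]. Large families of absorbers attached by springs were studied by Igusa and Xu [9].

For $r<n$, the auxiliary modes in (1) are neither excited nor observed, and the off-diagonal entries of $D$ can enlist them as absorbers. How much can be gained in this way, and with how many modes? To our knowledge this has not been determined.

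Our main result answers the question for systems with no frequency below a given $\omega_0<\min_{j\le r}\omega_j$. We prove that
$$\inf J(D)=\frac1{\omega_0}\sum_{j\le r}\varphi_p\!\left(\frac{\omega_j^2}{\omega_0^2}\right)<J_{\rm mod}.$$
The infimum is over all $n$, all auxiliary frequencies $\ge\omega_0$ and all $D\in\mathcal D_s$, and $\varphi_p$ is the explicit integral (12). The infimum is not attained. For $r=1$, the best systems with $n$ modes exceed it by $\rho^{-4n+O(\log n)}$, where $\rho>1$ is given by a ratio of complete elliptic integrals. The same value is the limit of the optimal values for large structures whose frequencies accumulate at the bottom of the spectrum.

The main step is a sum rule which turns this non-convex matrix problem into a scalar problem at each frequency. It is in the spirit of Bode's integrals [5] and of the sum rules of Killip and Simon [10]. The rate comes from classical rational approximation of Markov functions [8] and from Zolotarev's problem [1, 4]. Zolotarev's problem was recently used in [16] to count the damped modes needed to fit a prescribed noise spectrum. Here the target is not prescribed, and finding it is the main task.

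Section 2 derives the sum rule. Section 3 constructs the optimal response and identifies the damping behind it. Section 4 contains the main theorem, and Section 5 gives examples.

## 2 Mixed norm of a single dangerous mode

We begin by reducing (1) to scalar transfer functions. Throughout, $\xi$ is a real frequency and $t=\xi^2$. Let $G(s)=(s^2I+sD+\Omega^2)^{-1}$ and $g_j=G_{jj}$. Then
$$(sI-A)^{-1}=\begin{bmatrix}(I-\Omega G\Omega)/s&\Omega G\\-G\Omega&sG\end{bmatrix}.$$
By Plancherel's theorem, $J(D)$ is the sum of the squared $H_2$ norms of those entries of the four blocks whose indices are both at most $r$, with weight $p$ in the first block column. Keeping only the diagonal entries gives
$$J(D)\ge\sum_{j\le r}J_j,\qquad J_j=\frac1\pi\int_0^\infty\Big[\big(t+(1+p)\omega_j^2\big)|g_j(i\xi)|^2+\frac pt\,|1-\omega_j^2g_j(i\xi)|^2\Big]d\xi .\tag{2}$$
Equality holds if, after a permutation, $D$ is block diagonal with at most one dangerous mode in each block.

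Dividing $\Omega$ and $D$ by $\omega_0$ multiplies $J$ and $J_j$ by $\omega_0$. In this section and the next we therefore study $J_1$ under the normalization
$$\omega_1^2=k>1,\qquad \Omega_2:=\operatorname{diag}(\omega_2,\dots,\omega_n)\ge I .$$
We abbreviate $g=g_1$, $\delta=k-1$ and $\eta=(k-1)(1-pk)$. Taking a Schur complement gives $g=1/(s^2+sF(s)+k)$, where
$$D=\begin{bmatrix}d_0&\ell^T\\ \ell&D_2\end{bmatrix},\qquad F(s)=d_0-\ell^T\big(sI+D_2+\Omega_2^2/s\big)^{-1}\ell .\tag{3}$$
The convenient unknown is
$$\Theta(s)=1+\delta(s^2-1)g(s)=\frac{ks+1/s+F(s)}{s+k/s+F(s)} .\tag{4}$$

**Definition 2.1.** A function $\Theta$ is *admissible* if it is analytic and zero-free near the closed right half-plane, including $\infty$, is real on the positive axis, and satisfies $\Theta(0)=1/k$, $\Theta(1)=1$, $\Theta(\infty)=k$. For such a function, $\mathcal J(\Theta)$ denotes the integral $J_1$ in (2) with $g=(\Theta-1)/(\delta(s^2-1))$.

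**Proposition 2.2.** *For $D\in\mathcal D_s$ the function (4) is admissible, and*
$$\Theta(\lambda)\Theta(1/\lambda)\ge1\qquad\text{for all }\lambda>1 .\tag{5}$$
*Equality holds if $\Omega_2=I$.*

*Proof.* Analyticity and the three values follow from the stability of $A$. By the determinant formula for a rank one update,
$$\Theta(s)=\frac{\det(s^2\hat M+sD+\hat K)}{\det(s^2I+sD+\Omega^2)},\qquad \hat M=\operatorname{diag}(k,I),\quad \hat K=\operatorname{diag}(1,\Omega_2^2).$$
Suppose $(s^2\hat M+sD+\hat K)v=0$ with $v\neq0$ and $\operatorname{Re}s\ge0$. Then $s\ne0$. Multiplying by $v^*/s$ and taking real parts gives $Dv=0$, so $(s^2\hat M+\hat K)v=0$. Since $1/k<1$ and $\Omega_2\ge I$, the vector $v$ is either a multiple of $e_1$ or orthogonal to $e_1$. In both cases it is an eigenvector of $\Omega$ in $\ker D$, which contradicts stability. Hence $\Theta$ is admissible.

For $\lambda>1$ we have $\lambda I+\Omega_2^2/\lambda\le I/\lambda+\lambda\Omega_2^2$, so $0\le F(\lambda)\le F(1/\lambda)$. With $\alpha=k\lambda+1/\lambda$ and $\beta=\lambda+k/\lambda<\alpha$, we get
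$$\Theta(\lambda)=\frac{\alpha+F(\lambda)}{\beta+F(\lambda)}\ge\frac{\alpha+F(1/\lambda)}{\beta+F(1/\lambda)}=\frac1{\Theta(1/\lambda)} .$$
If $\Omega_2=I$, then $F(\lambda)=F(1/\lambda)$. ∎

The next proposition expresses the criterion through $|\Theta|$ alone. Let $\Psi(x)=x-1-\log x\ge0$ and
$$w(t)=\frac{1-pk^2}{1+t}+\frac{\eta}{(1+t)^2},\qquad a(t)=\frac{pk^2}{t}+w(t)=\frac{(t+k)(t+pk)}{t(1+t)^2}.$$

**Proposition 2.3 (sum rule).** *If $\Theta$ is admissible and $x(t)=|\Theta(i\xi)|^2$, then*
$$\delta^2\mathcal J(\Theta)=\frac1\pi\int_0^\infty\Big[\frac pt\,\Psi(k^2x)+w\,\Psi(x)\Big]d\xi .\tag{6}$$

*Proof.* On the imaginary axis $\delta g=(1-\Theta)/(1+t)$. Hence $\delta^2$ times the integrand in (2) equals
$$a|\Theta-1|^2+\frac{2pk\delta\operatorname{Re}(\Theta-1)}{t(1+t)}+\frac{p\delta^2}t=\frac pt|k\Theta-1|^2+w|\Theta-1|^2-\frac{2pk\delta\operatorname{Re}(\Theta-1)}{1+t}.$$
Apply the identity $|\zeta-1|^2=\Psi(|\zeta|^2)-2\operatorname{Re}(\zeta-1-\log\zeta)$ with $\zeta=k\Theta$ and with $\zeta=\Theta$. It shows that the expression above differs from the integrand in (6) by a real linear combination of the real parts of
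$$\frac{k\Theta-1-\log k\Theta}{s^2},\qquad w(-s^2)(\Theta-1-\log\Theta),\qquad \frac{\Theta-1}{1-s^2}.$$
Now $k\Theta(0)=\Theta(1)=1$, and $\zeta-1-\log\zeta$ has a double zero at $\zeta=1$. So these three functions are analytic in the closed right half-plane. They are $O(s^{-2})$ at infinity, and their integrals over the imaginary axis vanish. ∎

**Remark 2.4.** If $\Omega_2=I$, then $x(t)x(1/t)=1$. Under this constraint (6) can be minimized separately for each pair of frequencies $\xi$, $1/\xi$. This leads to the equation
$$(t+k)(t+pk)\,x^2-N(t)\,x-t(1+kt)(1+pkt)=0,\tag{7}$$
where $N(t)=(1-t)\big(p(1+t)^2+\eta t\big)$. We must still show that its solution is optimal for all $\Omega_2\ge I$, and that passive damping can approach it.

## 3 The optimal response

In this section we solve (7) and construct the corresponding transfer function. Put
$$d_\pm=\sqrt{\frac{k+1}p}\,\Big(\sqrt{k+p}\pm\sqrt{(k-1)(1-p)}\Big)\tag{8}$$
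and, for $t\ge0$,
$$x_*(t)=\frac{N(t)+S(t)}{2(t+k)(t+pk)},\qquad S(t)=p(1+t)\sqrt{\big((1-t)^2+d_-^2t\big)\big((1-t)^2+d_+^2t\big)} .\tag{9}$$
We also write $y=(1+t)^2/t$ and $y_\pm=d_\pm^2-4$.

**Lemma 3.1.** *We have*
$$S^2-N^2=4t(t+k)(t+pk)(1+kt)(1+pkt).\tag{10}$$
*Consequently $x_*$ is the positive root of (7), $x_*(1/t)=1/x_*(t)$, and $x_*(0)=k^{-2}$. Moreover, $d_\pm=\lambda_\pm+1/\lambda_\pm$ with $1<\lambda_-<\lambda_+$ and*
$$\lambda_-^{-2}\le pk<k\le\lambda_-^2 .$$

*Proof.* After division by $t^3$, (10) reads
$$p^2y(y+y_-)(y+y_+)=(y-4)(py+\eta)^2+4(ky+\delta^2)\big(pky+(1-pk)^2\big).$$
Both sides are cubics in $y$ with the same leading coefficient, and both vanish at $y=0$. They agree at $y=4$ because $pd_-d_+=(k+1)(1+pk)$. Their $y^2$ coefficients agree because $p(d_-^2+d_+^2)=2\eta+4p+4k^2$. This proves (10). The symmetry of $x_*$ follows from (10), $N(1/t)=-N(t)/t^3$ and $S(1/t)=S(t)/t^3$.

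The Cauchy–Schwarz inequality gives
$$\sqrt{\tfrac{k^2-1}k}\sqrt{k(1-p)}+\sqrt{\tfrac{k+1}k}\sqrt{p(k+1)}\le\sqrt{(k+1)(k+p)},$$
$$\sqrt{k+p}+\sqrt{k-1}\sqrt{1-p}\le\sqrt{k(k+1)} .$$
The first inequality says that $d_-\ge\sqrt k+1/\sqrt k$. The second, with the formula for $d_-d_+$, gives $d_-\ge\sqrt{pk}+1/\sqrt{pk}$. ∎

Let
$$E=[1/\lambda_+,1/\lambda_-]\cup[\lambda_-,\lambda_+],\qquad \Gamma=\{-\lambda^2:\lambda\in E\}.$$
Since $(1-t)^2+d_\pm^2t=(t+\lambda_\pm^2)(t+\lambda_\pm^{-2})$, the function $S$ continues analytically to $\mathbb C\setminus\Gamma$. Its boundary values from above are $i|S|$ on both components of $\Gamma$. Between these components lies the *gap* $[-\lambda_-^2,-\lambda_-^{-2}]$, inside which $S$ has the sign of $-(1+t)$. By Lemma 3.1 the gap contains $-k$, $-pk$ and their reciprocals.

A *Pick function* is an analytic function on the upper half-plane with nonnegative imaginary part. We use the exponential representation [3]. If a Pick function $f$ is analytic and positive on $(0,\infty)$ and $f(1)=1$, then
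$$\log f(t)=\int_0^\infty\Big(\frac1{1+\lambda^2}-\frac1{t+\lambda^2}\Big)\theta(\lambda)\,2\lambda\,d\lambda,\tag{11}$$
where $\theta(\lambda)=\pi^{-1}\arg f(-\lambda^2+i0)\in[0,1]$.

**Proposition 3.2.** *The function $x_*$ has a representation (11) in which $\theta(1/\lambda)=\theta(\lambda)$ and*

- *$\theta$ vanishes outside $[1/\lambda_+,\lambda_+]$ and is an integer-valued step function outside $E$;*
- *$\theta=2$ on $I_0=\{\lambda>0:1/(pk)<\lambda^2<pk\}$, which is empty if $pk\le1$;*
- *$0\le\theta\le1$ outside $I_0$.*

*Proof.* Let first $pk\le1$. The function $x_*$ is analytic at infinity. It has nonnegative imaginary part on the upper side of $\Gamma$ and is real on the rest of the real axis. It can be unbounded only near $t_0\in\{-k,-pk\}$, where $N(t_0)=\pm S(t_0)$ by (10).

If $t_0$ is an endpoint of the gap, then $N(t_0)=S(t_0)=0$ and $x_*=O(|t-t_0|^{-1/2})$. Otherwise $t_0$ is a regular point or a simple pole. The possible residues are $S(-k)/(pk-k)$ and $S(-pk)/(k-pk)$, and both are nonpositive. Subtract the pole parts, which are Pick functions, and apply the Phragmén–Lindelöf principle to the imaginary part of the remainder. It follows that $x_*$ is a Pick function, so (11) applies.

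Now let $pk>1$ and write
$$x_*=x_1\cdot\frac{1+kt}{t+k}\cdot\frac{1+pkt}{t+pk},\qquad x_1=\frac{N+S}{2(1+kt)(1+pkt)} .$$
Here $\eta<0$, so $N>0$ and $S\ge0$ on $[-\lambda_-^2,-1]$. Thus $x_1$ is finite and positive there. Since $x_1(1/t)=1/x_1(t)$, the same holds on the whole gap. So $x_1$ is bounded and has nonnegative imaginary part on the real axis. It is therefore a Pick function, and its density in (11) vanishes on $(1/\lambda_-,\lambda_-)$. The other two factors are Pick functions whose densities are the indicators of $(k^{-1/2},k^{1/2})$ and of $I_0$. We add the three densities.

In both cases the symmetry of $\theta$ comes from that of $x_*$. Off $\Gamma$, the function $x_*$ is real on the real axis, and by (10) it has finitely many zeros and poles, all in the gap. This gives the first item. ∎

In particular $x_*$ increases from $k^{-2}$ to $k^2$ on $[0,\infty]$. Define
$$L(s)=\int_0^\infty\Big(\frac1{1+\lambda}-\frac1{s+\lambda}\Big)\theta(\lambda)\,d\lambda,\qquad \Theta_*=e^L .$$
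The symmetry of $\theta$ gives $L(1/s)=-L(s)$. By (11), $L(s)+L(-s)-\log x_*(-s^2)$ is constant, and it vanishes at $s=i$. Hence
$$\Theta_*(s)\Theta_*(1/s)=1,\qquad \Theta_*(s)\Theta_*(-s)=x_*(-s^2),$$
and $\Theta_*$ is admissible. By the sum rule, its cost is
$$\boxed{\ \varphi_p(k):=\mathcal J(\Theta_*)=\frac1{\pi(k-1)^2}\int_0^\infty\Big[\frac p{\xi^2}\,\Psi\big(k^2x_*(\xi^2)\big)+w(\xi^2)\,\Psi\big(x_*(\xi^2)\big)\Big]d\xi .\ }\tag{12}$$

The excess of any other response over this value can be written exactly.

**Proposition 3.3.** *If $\Theta$ is admissible and $x=|\Theta(i\xi)|^2$, then*
$$\delta^2\big(\mathcal J(\Theta)-\varphi_p(k)\big)=\frac1\pi\int_0^\infty a\,x_*\Psi\Big(\frac x{x_*}\Big)d\xi+\int_{y_-}^{y_+}\log\big(\Theta(\lambda_u)\Theta(1/\lambda_u)\big)\,\varrho(u)\,du,\tag{13}$$
*where $\lambda_u>1$ is defined by $u=(\lambda_u-1/\lambda_u)^2$ and*
$$\varrho(u)=\frac p{2\pi}\,\frac{\sqrt{(y_+-u)(u-y_-)}}{u\sqrt{u+4}} .$$
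*If $\Theta$ comes from a matrix $D\in\mathcal D_s$, both terms on the right of (13) are nonnegative.*

*Proof.* Put $b=p/t+w$. The integrands in (6) for $x$ and for $x_*$ differ by
$$a(x-x_*)-b\log\frac x{x_*}=a\,x_*\Psi\Big(\frac x{x_*}\Big)+(ax_*-b)\log\frac x{x_*}.$$
From (9) we obtain
$$(1+t)(ax_*-b)=\frac p2\Big(\sqrt{(y+y_-)(y+y_+)}-y\Big)-\frac\eta2-1+pk^2 .$$
The Stieltjes transform of the semicircle density gives
$$\sqrt{(y+y_-)(y+y_+)}-y=\sqrt{y_-y_+}+\frac1\pi\int_{y_-}^{y_+}\frac{\sqrt{(y_+-u)(u-y_-)}}u\,\frac y{y+u}\,du .$$
The Poisson kernels $P_\lambda=\lambda/(\lambda^2+t)$ satisfy
$$P_{\lambda_u}+P_{1/\lambda_u}=\frac{\sqrt{u+4}}{1+t}\,\frac y{y+u}.$$
Therefore, for a constant $\gamma$,
$$ax_*-b=\gamma P_1+\int_{y_-}^{y_+}\big(P_{\lambda_u}+P_{1/\lambda_u}\big)\varrho(u)\,du .$$
By Poisson's formula,
$$\frac1\pi\int_0^\infty P_\lambda\log\frac x{x_*}\,d\xi=\log\frac{\Theta(\lambda)}{\Theta_*(\lambda)} .$$
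This vanishes at $\lambda=1$. Since $\Theta_*(\lambda)\Theta_*(1/\lambda)=1$, we obtain (13). The last assertion follows from (5). ∎

It remains to identify the damping behind $\Theta_*$. Put $z=s+1/s$.

**Proposition 3.4.** *The function $\Theta_*$ has the form (4) with $F(s)=f_*(z)$, where*
$$f_*(z)=d_0-\int\frac{d\nu(\tau)}{z+\tau},\qquad f_*(0)>0 .\tag{14}$$
*Here $\nu$ is a finite positive measure. Its support consists of $[d_-,d_+]$ and at most finitely many further points of $(2,\infty)$, and it has a positive density on $(d_-,d_+)$.*

*Proof.* Solving (4) for $F$ gives
$$f_*=\frac\delta2\,W-\frac{k+1}2\,z,\qquad W=(s-1/s)\coth\frac{L(s)}2 .$$
The function $W$ is invariant under $s\mapsto1/s$, so it is a function of $z$. We locate its poles, which can occur only where $e^L=1$.

For $\operatorname{Im}s>0$ we have $0<\operatorname{Im}L<2\pi$, so there are no poles with nonreal $s$. Extend $\theta$ by zero to the negative axis, and consider a maximal real interval on which $\theta(-s)$ is a constant integer.

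- If the integer is $0$, then $L$ is real and $L'>0$.
- If it is $1$, then $e^L<0$.
- If it is $2$, the interval is $-I_0$. There $e^L>0$ and $L'(s)=\int_{\mathbb R}(\theta(\lambda)-2)(s+\lambda)^{-2}d\lambda<0$. By symmetry $e^L=1$ at $s=-1$, and hence nowhere else in $-I_0$.

At a jump between two such intervals, $e^L$ has a zero or a pole. At $s=\pm1$ a zero of $e^L-1$ is simple and is cancelled by the factor $s-1/s$. So outside $[-d_+,-d_-]$ the function $W(z)$ is meromorphic, is real on the real axis, and has finitely many poles. Each finite pole comes from a point $s<-1$ in an interval of the first kind. Its residue in $z$ is
$$\frac{2(s-1/s)(1-s^{-2})}{L'(s)}<0 .$$
At infinity $W\sim z\coth(L(\infty)/2)$, and the coefficient is positive.

Now approximate $\theta$ on $E$, in the weak-$*$ sense, by step functions with values in $\{0,1\}$ that are invariant under $\lambda\mapsto1/\lambda$. For each approximant $W$ is rational, and the preceding discussion covers all its poles. A real rational function with simple real poles, negative residues and a positive linear term is a Pick function. Passing to the pointwise limit, $W$ itself is a Pick function.

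Since $\coth(L(\infty)/2)=(k+1)/\delta$, the Nevanlinna representation of $W$ gives the form (14). Inside $-E$, the function $\Theta_*(s)=x_*(-s^2)/\Theta_*(-s)$ has continuous nonreal boundary values. Hence $\nu$ has a positive density on $(d_-,d_+)$.

Finally, $z=0$ corresponds to $s=i$. We have $L(i)=i\vartheta$ with $\vartheta=\int_0^\infty\theta(\lambda)(1+\lambda^2)^{-1}d\lambda\in(0,\pi)$. Thus $f_*(0)=\delta\cot(\vartheta/2)>0$. ∎

**Remark 3.5.** Compare (14) with (3) for $\Omega_2=I$. The optimal damping couples the dangerous mode to a continuum of modes at the lowest permitted frequency, whose damping coefficients fill the band $[d_-,d_+]$. As $k\to1$, the band shrinks to the point $\sqrt{2(1+p)/p}$, which is the optimal modal coefficient of [12].

## 4 Optimal damping of the dangerous modes

We now return to finite systems. Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put
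$$\rho=\rho_p(k)=\exp\frac{\pi\,\mathbf K(\kappa)}{\mathbf K(\sqrt{1-\kappa^2})},\qquad \kappa=\frac{d_-}{d_+}.$$
Write $\|\cdot\|$ for the maximum norm on $[d_-,d_+]$. The letters $c,C$ denote positive constants that do not depend on the number of modes, the auxiliary frequencies or $D$.

We use Zolotarev's theorem in the following form; see [1, §§50–51] and [4, (3.1), Corollary 3.2, Theorem 3.3]. For every $m\ge1$ there are $\tau_1,\dots,\tau_m\in(d_-,d_+)$ such that
$$T_m(\tau)=\prod_{j=1}^m\frac{\tau-\tau_j}{\tau+\tau_j}\qquad\text{satisfies}\qquad \rho^{-m}\le\|T_m\|\le2\rho^{-m},$$
and $T_m$ takes the values $\pm\|T_m\|$ with alternating signs at $m+1$ points of $[d_-,d_+]$. Let $\mathcal R_m$ be the space of functions $P(\tau)/\prod_j(\tau+\tau_j)$, with $P$ a real polynomial of degree at most $m$.

**Lemma 4.1.** *Every $R\in\mathcal R_m$ satisfies $|R|\le\sqrt2\,\rho^m\|R\|$ on the imaginary axis. Moreover, $|R|\ge c\|R\|$ on a subinterval of $[d_-,d_+]$ of length $cm^{-3}$.*

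*Proof.* Lagrange interpolation at the alternation points $\sigma_0<\dots<\sigma_m$ gives
$$R(\tau)=Q(\tau)\sum_l\frac{(-1)^l\gamma_lR(\sigma_l)}{\tau-\sigma_l},$$
where $\gamma_l>0$ and $Q$ do not depend on $R$. For imaginary $\tau$ the numbers $1/(\tau-\sigma_l)$ lie in one quadrant, and $|T_m(\tau)|=1$. Therefore
$$|R(\tau)|\le\sqrt2\,\|R\|\,\Big|Q(\tau)\sum_l\frac{\gamma_l}{\tau-\sigma_l}\Big|=\sqrt2\,\|R\|\,\frac{|T_m(\tau)|}{\|T_m\|}\le\sqrt2\,\rho^m\|R\| .$$
For the second claim, take a subinterval $\Delta$ of length $(d_+-d_-)/m$ containing a maximum point of $|R|$. On $\Delta$ the denominator of $R$ varies by a bounded factor. By Markov's inequality, the numerator satisfies $|P|\ge\frac12\max_\Delta|P|$ on a subinterval of length $|\Delta|/(4m^2)$. ∎

**Theorem 4.2.** *Fix $0<p<1$, the dangerous frequencies $\omega_1,\dots,\omega_r$, and $0<\omega_0<\min_{j\le r}\omega_j$. Put*
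$$k_j=\frac{\omega_j^2}{\omega_0^2},\qquad \rho_j=\rho_p(k_j),\qquad \Phi=\frac1{\omega_0}\sum_{j\le r}\varphi_p(k_j).$$
*There are constants $c,C>0$, depending only on these data, such that the following hold.*

*(a) For every $n\ge r$, all auxiliary frequencies $\ge\omega_0$ and every $D\in\mathcal D_s$,*
$$J(D)\ge\Phi+c\,n^{-9}\sum_{j\le r}\rho_j^{-4n}.$$

*(b) If $n=r+m_1+\dots+m_r$ with integers $m_j\ge0$, and all auxiliary frequencies equal $\omega_0$, then some positive definite $D$ satisfies*
$$J(D)\le\Phi+C\sum_{j\le r}\rho_j^{-4m_j}.$$

*(c) If $J\to\Phi$ along a sequence of systems as in (a), then for each dangerous mode the normalized function (4) tends to the corresponding $\Theta_*$, locally uniformly in the open right half-plane.*

*In particular, $\Phi$ is the infimum of $J$ over all systems in (a), it is not attained, and $\Phi<J_{\rm mod}$.*

*Proof.* By (2) it is enough to treat $J_1$, normalized as in Section 2. For (b) we then give the $j$th dangerous mode its own $m_j$ auxiliary modes and take the direct sum of the resulting matrices.

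(a) Let $\varepsilon=J_1-\varphi_p(k)$. We have $a\ge p/(1+t)$ and $x_*\Psi(x/x_*)\ge(\sqrt x-\sqrt{x_*})^2$. Also
$$|x-x_*|\le(\sqrt x-\sqrt{x_*})^2+2k\,|\sqrt x-\sqrt{x_*}| .$$
So Proposition 3.3 and the Cauchy–Schwarz inequality give $\varepsilon\ge0$ and
$$\int_0^\infty\frac{|x-x_*|}{1+t}\,d\xi\le C(\varepsilon+\sqrt\varepsilon).\tag{15}$$

We bound the left side from below with a test function. Let $\tau_1,\dots,\tau_n$ be the zeros of $T_n$, and put
$$h(s)=\frac{\det(s^2I+sD+\Omega^2)}{\prod_{j=1}^n(s^2-\tau_js+1)},\qquad \psi(s)=h(s)^2\,\frac{(k-s^2)(pk-s^2)}{(1-s)^6}.$$
The determinant cancels the poles of $\Theta$. Hence $\Theta(s)\Theta(-s)\psi(s)$ is analytic in the closed left half-plane. The function $x_*(-s^2)\psi(s)$ is bounded and analytic there except across $-E$, where it jumps by $i|S(-s^2)|\,h(s)^2(1-s)^{-6}$. Both functions are $O(s^{-2})$ at infinity. By Cauchy's theorem,
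$$\Big|\int_{-\infty}^\infty(x-x_*)\,\psi(i\xi)\,d\xi\Big|=\int_E\frac{|S(-\lambda^2)|\,h(-\lambda)^2}{(1+\lambda)^6}\,d\lambda .\tag{16}$$

Split $h$ into its even and odd parts under $s\mapsto1/s$:
$$h(s)=U(\tau)+(s-1/s)V(\tau),\qquad \tau=-(s+1/s).$$
Then $U$, $V$ and $\tau V$ belong to $\mathcal R_n$. Let $\mu=\max(\|U\|,\|V\|)>0$. On the imaginary axis $|s-1/s|\le2+|\tau|$, so Lemma 4.1 gives
$$|\psi(i\xi)|\le\frac{C\rho^{2n}\mu^2}{1+t}.$$
On $-E$ we have $h(s)^2+h(1/s)^2\ge c(U^2+V^2)$, because $\lambda_->1$. Furthermore $|S(-\lambda^2)|\ge c\operatorname{dist}(\lambda,\partial E)^{1/2}$ on $E$. By the second part of Lemma 4.1, the right side of (16) is at least $cn^{-9/2}\mu^2$.

Consequently the left side of (15) is at least $cn^{-9/2}\rho^{-2n}$. This gives $\varepsilon\ge cn^{-9}\rho^{-4n}$.

(b) Let $\nu_0$ be the restriction of $\nu$ to $[d_-,d_+]$, and let $m_0$ be the number of atoms of $\nu$ outside this interval. Let $\tau_j$ now be the zeros of $T_m$. Gaussian quadrature for $d\nu_0/\prod_j(\tau+\tau_j)^2$ yields a positive measure $\nu_m$ with $m$ atoms in $[d_-,d_+]$. It has the same integrals as $\nu_0$ on all functions
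$$P(\tau)\Big/\prod_j(\tau+\tau_j)^2,\qquad \deg P\le2m-1 .$$
One such function is $1/(\tau+\tau_1)$, so the masses of the $\nu_m$ are bounded. Another is $\big(1-T_m(z)^2T_m(\tau)^2\big)/(z+\tau)$, because $T_m(z)T_m(-z)=1$. Hence, for imaginary $z$,
$$\Big|\int\frac{d(\nu_0-\nu_m)(\tau)}{z+\tau}\Big|\le\|T_m\|^2\int\frac{d(\nu_0+\nu_m)(\tau)}{|z+\tau|}\le C\rho^{-2m}.$$

Replacing $\nu_0$ by $\nu_m$ in (14) thus gives a function
$$f_m(z)=d_0-\sum_{j=1}^{m+m_0}\frac{\ell_j^2}{z+d_j},\qquad d_j>0,$$
with $|f_m-f_*|\le C\rho^{-2m}$ on the imaginary axis. Take $\Omega_2=I$ and
$$D=\begin{bmatrix}d_0&\ell^T\\ \ell&\operatorname{diag}(d_1,\dots,d_{m+m_0})\end{bmatrix}.$$
Then $F(s)=f_m(s+1/s)$. For large $m$ the Schur complement $f_m(0)$ is positive, so $D$ is positive definite and belongs to $\mathcal D_s$.

On the imaginary axis $f_*$ is bounded and $\operatorname{Re}f_*\ge f_*(0)>0$. So for $\Theta_*$, the numerator and the denominator in (4) both have modulus at least $c(\xi+1/\xi)$. It follows that
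$$\frac x{x_*}=1+O\Big(\frac{\rho^{-2m}\xi}{1+t}\Big),\qquad \Psi\Big(\frac x{x_*}\Big)\le\frac{C\rho^{-4m}\,t}{(1+t)^2}.$$
Since $ax_*\le C/t$, the first term in (13) is $O(\rho^{-4m})$. The second vanishes by Proposition 2.2. The shift by $m_0$ and the finitely many small values of $m$ are absorbed in $C$.

(c) By (2) and (13), $\int_0^\infty\Psi(x/x_*)(1+t)^{-1}d\xi\to0$. Since $|\log x|\le C\big(\Psi(x)+\sqrt{\Psi(x)}\big)$ for all $x>0$, we get $\log(x/x_*)\to0$ in $L^1(d\xi/(1+t))$. Poisson's formula and $\Theta(1)=\Theta_*(1)$ give the claim.

Finally, $\Phi<J_{\rm mod}$ follows by applying (a) to the best modal matrix. ∎

**Remark 4.3.** Part (a) holds in particular for every choice of damper positions, viscosities and internal damping. For $r=1$, parts (a) and (b) show that the least number of modes needed to come within $\varepsilon$ of $\Phi$ is asymptotic to $\log(1/\varepsilon)/(4\log\rho)$. For $r>1$ the two exponents do not match. Nor does the theorem give the exact minimum for one fixed finite spectrum.

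The next proposition shows how the gain depends on the frequency ratio.

**Proposition 4.4.** *The function $k\mapsto\sqrt k\,\varphi_p(k)$ is continuous and nonincreasing on $(1,\infty)$. It tends to $\sqrt{2p(1+p)}$ as $k\to1$, and to $p+\sqrt p$ as $k\to\infty$.*

*Proof.* Continuity follows from (12) by dominated convergence, since $k^{-2}\le x_*\le k^2$ and $k^2x_*-1=O(t)$ locally uniformly in $k$. By Theorem 4.2, $\sqrt k\,\varphi_p(k)$ is the infimum of $J$ for $r=1$, $\omega_1=1$ and $\omega_0=k^{-1/2}$. So it is nonincreasing and less than $\sqrt{2p(1+p)}$.

At $k=1$ the positive root of (7) is $1$, and its derivative in $k$ is $v=2p(t^2-1)/(pt^2+2t+p)$. For $k$ near $1$ we have $w>0$. Fatou's lemma and the evaluation of a rational integral give
$$\liminf_{k\to1}\varphi_p(k)\ge\frac1\pi\int_0^\infty\Big[\frac{p(2+v)^2}{2t}+\frac{(1-p)v^2}{2(1+t)}\Big]d\xi=\sqrt{2p(1+p)} .$$

For the other limit, let $\omega_1=1$ and let $q$ be the inverse Laplace transform of $(1-g)/s$. Then $q(0)=1$ and $\dot q(0)=0$. Integrating in time,
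$$J_1=\int_0^\infty\big(\ddot q^2+(1+p)\dot q^2+pq^2\big)=p+\sqrt p+\int_0^\infty\big(\ddot q+(1+\sqrt p)\dot q+\sqrt p\,q\big)^2 .$$
This gives the lower bound $p+\sqrt p$. To approach it, take $n=2$, $\omega_2=\omega_0$ and
$$D=\begin{bmatrix}d+\gamma\beta^2&\gamma\beta\\ \gamma\beta&\gamma\end{bmatrix},\qquad d=p^{-1/2}+1,\quad \beta^2=p^{-1/2}-1 .$$
Let $\omega_0\to0$ and then $\gamma\to\infty$. The function $F$ tends first to $d+\beta^2\gamma s/(\gamma+s)$ and then to $d+\beta^2s$. In each step $|g(i\xi)|\le C/(1+t)$ and $|F(i\xi)|\le C(1+\xi)$ uniformly, so the integrand in (2) is dominated by $C/(1+t)$. For the limiting $F$, the square in the formula for $J_1$ vanishes. ∎

Letting $\omega_0$ increase to $\min_{j\le r}\omega_j$, we see that $J\ge\Phi$ also holds when the fundamental mode is dangerous, with $\varphi_p(1)=\sqrt{2p(1+p)}$. The repeated frequencies in Theorem 4.2(b) are not essential either.

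**Corollary 4.5.** *Consider a sequence of systems with $r$ fixed and $n\to\infty$, whose dangerous frequencies converge to $\omega_1,\dots,\omega_r$. Suppose that, for every fixed $l$, the $l$th smallest frequency converges to the same number $\omega_0\in(0,\min_{j\le r}\omega_j)$. Then $\inf_{D\in\mathcal D_s}J(D)\to\Phi$.*

*Proof.* For the lower bound, apply Theorem 4.2(a) with the fundamental frequency of each system, and use the continuity of $\varphi_p$. For the upper bound, fix a matrix from Theorem 4.2(b). Use it on the dangerous modes and the lowest $m_1+\dots+m_r$ modes, and use the identity on the rest. For a fixed positive definite damping matrix, $J$ is continuous in the frequencies. Let $n\to\infty$ and then all $m_j\to\infty$. ∎

## 5 Numerical examples

We close with two illustrations. The values of $\varphi_p$ were obtained from (12) by the trapezoidal rule in $\log\xi$, and they play no part in the proofs.

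**Example 5.1.** Let $r=1$, $\omega_1=4$, $\omega_0=1$ and $p=1/16$. Then $d_-\approx4.25$, $d_+\approx127.9$ and $\rho^{-4}\approx0.016$.

| Damping | $J$ |
|---|---|
| best modal damping | $\sqrt{34}/64\approx0.09111$ |
| $\Omega=\operatorname{diag}(4,1)$, $D=\begin{bmatrix}40&20\\20&20\end{bmatrix}$ | $235/2688\approx0.08743$ |
| infimum over all systems | $\varphi_{1/16}(16)\approx0.08736$ |

A single auxiliary mode already recovers about 98% of the possible gain, in line with the value of $\rho^{-4}$. For larger $p$ and closer frequencies the gain is much smaller. With $p=1/2$, $\omega_0=1$ and $k=2$, the modal value is $0.8660$ and the infimum is $0.8657$. By Proposition 4.4 the ratio $\Phi/J_{\rm mod}$ always exceeds $1/\sqrt2$, and it approaches this value if first $\omega_0\to0$ and then $p\to0$.

**Example 5.2.** Consider a chain of $n$ unit masses with fixed ends. Neighbours are joined by springs of stiffness $100$, and each mass is tied to the ground by a spring of stiffness $1$. The squared frequencies are
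$$1+400\sin^2\frac{j\pi}{2n+2},\qquad j=1,\dots,n .$$
Declare dangerous the mode whose frequency is closest to $4$. By Corollary 4.5, the infimum of (1) over all damping matrices converges to $\varphi_p(16)$ as $n\to\infty$. For $p=1/16$ this is the last row of the table, whereas the best modal value converges to the first row.
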